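# Optimization over an Unknown Convex Set with Pass/Fail Feedback: The Trade-off Between Violations and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear optimization over an unknown convex body in $\mathbb R^d$, $d\ge2$, where a query reveals only whether a point is feasible and every infeasible query is a *violation*. Existing guarantees bound the violations by the total number of queries, which is $\tilde O(d^2)$. We determine how many violations are needed. Let $\Lambda=\log(1/\varepsilon)$ for an accuracy $\varepsilon\le d^{-6}$, and let $N\ge\mathrm{poly}(d)\Lambda$ queries be allowed. For well-rounded bodies, our algorithm, CP-FV, incurs $O\big(d\Lambda+d^2\Lambda\log d/\log(N/\Lambda)\big)$ violations, and every randomized algorithm needs $\Omega\big(d\Lambda+d^2\Lambda/\log(N/\Lambda)\big)$. With unlimited feasible queries, the optimal number is $\Theta(d\Lambda)$. We also treat the repeated problem in which an infeasible point earns nothing. Its minimax regret over $T$ rounds is $\Theta(d\log T)+\tilde\Theta(d^2)$, so the $\log\log T$ regret of one-dimensional posted pricing is already unattainable in the plane.

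## 1 Introduction

Many learning problems have constraints that can be explored only by trial. A controller either keeps a robot upright or does not, a customer accepts or rejects an offer, and a filter passes or flags an input. The two outcomes rarely cost the same. A successful trial uses a little time, while a failed one may damage hardware or lose a sale.

In one dimension this asymmetry is well understood. Bisection locates a threshold with $O(\log(1/\varepsilon))$ queries, many of which fail. A slow scan from the feasible side fails only once, and the classical egg-dropping problem interpolates between the two. The same asymmetry underlies the $\Theta(\log\log T)$ regret of posted pricing (Kleinberg and Leighton 2003).

Much less is known in higher dimensions. Lee, Sidford, and Vempala (2018) optimize over a convex body with $\tilde O(d^2)$ membership queries, and their analysis does not distinguish the two answers. Debenedetti, Carlini, and Tramèr (2024) argue that flagged queries are the relevant cost when probing a classifier. They reduce these empirically at the price of many more unflagged queries, and leave a better trade-off as an open problem. To our knowledge, the achievable trade-off was unknown even for convex feasible regions. In particular, it was not known whether a subquadratic number of violations suffices, or whether their number must grow with the accuracy.

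| Result | Violations | Total queries |
|---|---|---|
| Lee, Sidford, and Vempala (2018) | $d^2\,\mathrm{polylog}(d/\varepsilon)$ | $d^2\,\mathrm{polylog}(d/\varepsilon)$ |
| **CP-FV**, $1\le k\le d$ | $O(d^2\Lambda/k)$ | $d^{O(k)}\Lambda$ |
| **Lower bound** | $\Omega(d\Lambda)$ | unlimited |
| **Lower bound** | $\Omega(d^2\Lambda/\log(N/\Lambda))$ | $N\ge2\Lambda$ |

*Table 1: Finding an $\varepsilon$-optimal feasible point of a body lying between balls of radii $1/4$ and $1$. Here $\varepsilon\le d^{-6}$ and $\Lambda=\log(1/\varepsilon)$.*

We resolve the convex case up to one factor of $\log d$, and up to constants when feasible queries are unlimited. Table 1 lists the bounds. Our contributions are as follows.

- We propose CP-FV (**C**utting **P**lanes from **F**irst **V**iolations). It orders its queries so that the location of the first violation reveals $k$ coordinates of a separating hyperplane. With $k=d$, a hyperplane costs $O(1)$ expected violations.
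- We prove two lower bounds for randomized algorithms. The first shows that $\Omega(d\Lambda)$ violations are necessary however many queries are made. The second shows that attaining this order requires exponentially many queries in $d$.
- For the repeated problem, we prove a regret bound of $O(d\log T+d^2\log^2d)$ and a lower bound of $\Omega(d\log T+d^2)$.

### 1.1 Related Work

Safe bandits and safe convex optimization can avoid violations entirely by observing real-valued constraint measurements (Amani, Alizadeh, and Thrampoulidis 2019; Usmanova, Krause, and Kamgarpour 2019). Pass/fail feedback gives no such warning of a nearby boundary. With binary feedback, contextual pricing has $O(d\log\log T+d\log d)$ regret, but there the unknown is a single linear function (Liu, Paes Leme, and Schneider 2021). Nelson et al. (2012) bound the total number of queries for classifiers with a convex decision region. Kerger (2026) gives a near-quadratic lower bound on the total number of exact function evaluations for deterministic convex minimization, using maxima of affine functions. Such lower bounds do not bound violations, and we claim no priority for quadratic lower bounds on total query counts.

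Several of our tools come from earlier work. The outer loop is the center-of-gravity method with shallow cuts (Bertsimas and Vempala 2004). Estimating a subgradient at a randomly perturbed point is due to Lee, Sidford, and Vempala (2018), and we use the second-difference argument of van Apeldoorn et al. (2020). Both families of hard functions are variants of those of Nemirovski and Yudin (1983); see also Braun, Guzmán, and Pokutta (2017). Revealing the first violated constraint, so that transcripts become product sets, is a device of Rademacher and Vempala (2008).

## 2 Problem Formulation

Let $d\ge2$ and let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. The learner knows a unit vector $c$ and a radius $r\in(0,1]$. The feasible set $K$ is unknown.

**Assumption 1.** $K$ is compact and convex, and $r\mathbb B\subseteq K\subseteq\mathbb B$.

The learner adaptively chooses points $x\in\mathbb R^d$ and observes $\mathbb 1\{x\in K\}$. It then outputs a point $\hat x$. Write $\mathrm{OPT}=\max_{x\in K}c\cdot x\in[r,1]$. The output is *$\varepsilon$-optimal* if $\hat x\in K$ and $c\cdot\hat x\ge\mathrm{OPT}-\varepsilon$. We measure

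$$\mathrm{Queries}=\#\{\text{queries made}\},\qquad \mathrm{Violation}=\#\{\text{queries outside }K\}.$$

Computation between queries is not charged. An *$(N,F)$-algorithm* is a randomized algorithm that makes no further query once it has made $N$ queries or incurred $F$ violations.

In the repeated problem, the learner queries $x_1,\dots,x_T$ and is paid only for feasible points:

$$\mathrm{Regret}(T)=\sum_{i=1}^T\big(\mathrm{OPT}-(c\cdot x_i)\,\mathbb 1\{x_i\in K\}\big).$$

Each summand lies in $[0,2]$. The one-dimensional version is posted pricing against a buyer with a fixed valuation.

## 3 Algorithm

CP-FV maintains a level $t$ and a convex set $P$ that contains every feasible point of value at least $t$. It also maintains an invertible affine map $\Phi$, called the *frame*, with

$$\Phi(\mathbb B)\subseteq K\cap P\subseteq P\subseteq\Phi(\kappa\mathbb B).\tag{1}$$

Cuts are computed in this frame, so their precision does not depend on $\varepsilon$. The parameters are

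$$\kappa=\frac{80d^{3/2}}{r},\quad \eta=\frac1{320d},\quad \tau=\frac1{\lceil 6\kappa\sqrt d/\eta\rceil},\quad \lambda=\frac{\tau^3}{16d^3},\quad \Delta=\frac{\lambda\tau^2}{8}.$$

With $D=d/r$, these numbers and their reciprocals are at most $D^{O(1)}$.

**Algorithm 1: CP-FV**

*Input:* a number of iterations $J$ and block sizes $k_0,\dots,k_{J-1}\in\{0,\dots,d\}$.

*Initialization:* $P=\mathbb B$, $t=-1$, $\Phi(u)=ru$.

For $j=0,\dots,J-1$:

1. Let $z$ be the centroid of $P$. Let $M$ be the positive definite square root of the covariance of the uniform distribution on $P$.
2. Query the $2d$ points $z\pm Me_i/20$ one at a time, stopping at the first violation.
3. If all are feasible, set $\hat x=z$, $t=c\cdot z$, $P\leftarrow P\cap\{x:c\cdot x\ge t\}$, and
$$\Phi(u)=z+\frac{1}{40\sqrt d}\,M\Big(u+\frac{Mc}{\|Mc\|}\Big).$$
4. Otherwise, write the infeasible point as $\Phi(w)$. Compute $\hat g=\mathrm{Cut}(w,k_j)$ and set $P\leftarrow P\cap\Phi(\{u:\hat g\cdot u\le1+\eta\})$.

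*Output:* $\hat x$.

The procedure Cut is built from two primitives.

**Testing the gauge.** Let $G=\Phi^{-1}(K\cap P)$ and $\gamma(u)=\inf\{s>0:u\in sG\}$. By (1), $\gamma$ is convex, positively homogeneous and 1-Lipschitz. In step 4 we have $\gamma(w)>1$ and $\|w\|\le\kappa$. Cut uses only points $u$ with $\|u-w\|\le2\tau\sqrt d\le1/2$, and these satisfy $1/2\le\gamma(u)\le\kappa+1$.

The operation $\mathrm{Test}(u,s)$ decides whether $\gamma(u)\le s$. If $s\le0$ or $\Phi(u/s)\notin P$, it answers no without a query. Otherwise it queries $\Phi(u/s)$. Thus every query lies in $P$, and only a negative answer can cause a violation.

**Sweeping to the first violation.** Given a base point $y$ and a block $I\subseteq[d]$, define

$$V_I=\{v\in(\tau\mathbb Z\cap[-1,1])^d: v_i=0\text{ for }i\notin I\},\qquad \psi(v)=\gamma(y+\lambda v)-\tfrac\lambda2\|v\|^2.$$

$\mathrm{Sweep}(I)$ goes through the levels $s=\kappa+1,\ \kappa+1-\Delta,\ \kappa+1-2\Delta,\dots$ At each level it runs $\mathrm{Test}(y+\lambda v,\ s+\lambda\|v\|^2/2)$ for every $v\in V_I$. At the first negative answer it stops and returns the current pair $(\hat v,s)$.

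The first level passes entirely, and $v=0$ fails once $s<1/2$. Hence a sweep makes at most $D^{O(|I|+1)}$ queries, incurs at most one violation, and guarantees

$$s<\psi(\hat v)\le\max_{v\in V_I}\psi(v)\le s+\Delta.\tag{2}$$

Geometrically, the sweep lowers a paraboloid onto the graph of $\gamma$. The two slopes agree at the first contact, so the position of that contact reveals the slope of $\gamma$ in all coordinates of $I$ at once.

**Algorithm 2: Cut$(w,k)$**

Repeat the following attempt until it returns.

1. Draw $y$ uniformly from $w+[-\tau,\tau]^d$.
2. If $k\ge1$, run $\mathrm{Sweep}(\emptyset)$ and set $b=s+\Delta$, where $s$ is the returned level. Partition $[d]$ into $\lceil d/k\rceil$ blocks of size at most $k$. Sweep each block, and let $\hat g$ be the sum of the returned vectors.
3. If $k=0$, use bisection to find upper bounds $b$ on $\gamma(y)$ and $b_i$ on $\gamma(y+\lambda e_i)$, each with error at most $\Delta$. Set $\hat g_i=(b_i-b)/\lambda$.
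4. Run the $2d$ tests $\mathrm{Test}(y\pm\lambda e_i,\ b\pm\lambda\hat g_i+2\lambda\tau)$, with matching signs, stopping at the first negative answer. If all pass, return $\hat g$.

For every $k$, we have $\gamma(y)\le b\le\gamma(y)+\Delta$.

## 4 Main Results

### 4.1 Performance Guarantee

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and set $\Lambda_r=\log(2/(r\varepsilon))$. Run CP-FV with $J=\lceil4d\Lambda_r\rceil$ and a constant block size $k$. With probability one it returns an $\varepsilon$-optimal point. For $1\le k\le d$,

$$\mathbb E[\mathrm{Violation}]\le(2\lceil d/k\rceil+5)J=O(d^2\Lambda_r/k),\qquad \mathbb E[\mathrm{Queries}]\le D^{O(k)}\Lambda_r.$$

For $k=0$, $\mathbb E[\mathrm{Queries}]=O(d^2\Lambda_r\log D)$.

### 4.2 Lower Bound

Call an algorithm *$\varepsilon$-correct* if, for $c=-e_d$ and every $K$ satisfying Assumption 1 with $r=1/4$, its output is $\varepsilon$-optimal with probability at least $2/3$. By rotation, the choice of $c$ loses no generality.

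**Theorem 2.** Let $d\ge2$, $0<\varepsilon\le d^{-6}$ and $\Lambda=\log(1/\varepsilon)$.

(a) Every $\varepsilon$-correct algorithm has $\mathbb E[\mathrm{Violation}]\ge(d-1)\Lambda/54$ on some instance, regardless of its number of queries.

(b) Every $\varepsilon$-correct $(N,F)$-algorithm with $1\le F\le N$ satisfies

$$F\log\frac{edN}{F}=\Omega(d^2\Lambda).$$

Let $F^*(d,\varepsilon,N)$ be the least $F$ for which an $\varepsilon$-correct $(N,F)$-algorithm exists.

**Corollary 1.** There is an absolute constant $C$ such that, for $d\ge2$, $\varepsilon\le d^{-6}$ and $N\ge d^C\Lambda$,

$$\Omega\Big(d\Lambda+\frac{d^2\Lambda}{\log(N/\Lambda)}\Big)\le F^*(d,\varepsilon,N)\le O\Big(d\Lambda+\frac{d^2\Lambda\log d}{\log(N/\Lambda)}\Big).$$

In particular, $F^*=\Theta(d\Lambda)$ once $N\ge d^{Cd}\Lambda$. If $N$ and $1/\varepsilon$ are both polynomial in $d$, then $\Omega(d^2)$ violations are necessary.

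### 4.3 Discussion on Extensions

**Regret.** Feasible queries become cheaper as the level $t$ approaches OPT. The learner can therefore afford to increase the block size over time.

**Theorem 3.** Under Assumption 1 and for $T\ge2$, CP-FV with a suitable schedule of block sizes, followed by repeated play of $\hat x$, achieves

$$\mathbb E[\mathrm{Regret}(T)]=O(d\log T+d^2\log^2D).$$

Conversely, there is an absolute constant $C$ such that, for $r=1/4$ and $T\ge d^C$, every algorithm has expected regret $\Omega(d\log T+d^2)$ on some instance.

**Convex objectives.** Theorem 1 also covers the minimization of a known convex 1-Lipschitz function $\phi$, such as the distance to a target point. Normalize $\phi(0)=0$ and minimize $h$ over

$$K'=\{(x,h):x\in K,\ \phi(x)-2\le h\le1\}.$$

This body lies between the centered balls of radii $r$ and $4$ in $\mathbb R^{d+1}$, so Theorem 1 applies after rescaling. A query to $K'$ needs one query to $K$, which can be a violation only if the query to $K'$ is one.

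### 4.4 Proof of Theorem 1

We use two lemmas. The first describes Cut and is proved in Appendix B.1.

**Lemma 1.** Suppose that (1) holds and $\Phi(w)\in P\setminus K$. Every vector $\hat g$ returned by Cut satisfies

$$\hat g\cdot u\le1+\eta\quad\text{for all }u\in G,\qquad \hat g\cdot w\ge1-\eta.$$

Each attempt returns with probability at least $1/2$.

The second lemma tracks the outer loop. It uses two standard facts about centroids, stated as Lemma 3 in Appendix A.

**Lemma 2.** After $j$ iterations, (1) holds, and

$$K\cap\{c\cdot x\ge t\}\subseteq P\subseteq\{c\cdot x\ge t\},\tag{3}$$

$$\mathrm{OPT}-t\le\Gamma_j:=\frac2r\,e^{-j/(4d)}.\tag{4}$$

*Proof.* Both (1) and (3) hold initially. We show that an iteration preserves them and multiplies $\mathrm{vol}(P)$ by at most $e^{-1/4}$. The points queried in step 2 lie in $P$ by Lemma 3(a).

Suppose that all of them are feasible. Their convex hull lies in $K\cap P$ and contains $z+M\mathbb B/(20\sqrt d)$, which contains the new $\Phi(\mathbb B)$. For $u\in\mathbb B$,

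$$c\cdot\Phi(u)-c\cdot z=\frac{Mc\cdot u+\|Mc\|}{40\sqrt d}\ge0,$$

so $\Phi(\mathbb B)$ survives the cut. By Lemma 3(a), $\Phi^{-1}(P)$ lies in the ball of radius $40\sqrt d(d+1)+1\le\kappa$. This gives (1). Since $z\in P$, the level does not decrease, which gives (3). By Lemma 3(b), the volume is multiplied by at most $1-1/e$.

Now suppose that step 4 is executed. By Lemma 1, the cut removes no point of $K\cap P$, so (1) and (3) are preserved. Let $\ell(x)=\hat g\cdot\Phi^{-1}(x)$ and $\sigma=\|M\nabla\ell\|$. Before the cut, $P$ contains $\Phi(0)$, where $\ell=0$, and $\Phi(w)$, where $\ell\ge1-\eta\ge1/2$. Lemma 3(a) gives $2(d+1)\sigma\ge1/2$, and hence $\sigma\ge1/(8d)=40\eta$. Every retained point $x$ therefore satisfies

$$\ell(x)-\ell(z)=\big[\ell(x)-\ell(\Phi(w))\big]+\big[\ell(\Phi(w))-\ell(z)\big]\le2\eta+\frac\sigma{20}\le\frac{\sigma}{10}.$$

By Lemma 3(b), the volume is multiplied by at most $1-1/e+1/10<e^{-1/4}$.

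To prove (4), let $\Gamma=\mathrm{OPT}-t\in[0,2]$ and let $x^*$ be optimal. The ball $(1-\Gamma/2)x^*+(\Gamma r/2)\mathbb B$ lies in $K$, and each of its points has value at least $t$. By (3) it lies in $P$. Comparing volumes gives $(\Gamma r/2)^d\le e^{-j/4}$. ∎

**Optimality.** After $J$ iterations, (4) gives $t\ge\mathrm{OPT}-\varepsilon>-1$. Hence step 3 has been executed and $c\cdot\hat x=t$. The point $\hat x$ is feasible because it is the midpoint of two feasible points.

**Violations and queries.** By Lemma 1, Cut makes at most two attempts in expectation. For $k\ge1$, an attempt consists of $\lceil d/k\rceil+1$ sweeps and one verification, each with at most one violation. Step 2 of Algorithm 1 adds at most one violation and $2d$ queries. So, for an absolute constant $C_0\ge1$, the expected cost of an iteration is

$$\text{at most }2\lceil d/k\rceil+5\text{ violations and at most }D^{C_0k}\text{ queries.}\tag{5}$$

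For $k=0$, each bisection takes $O(\log D)$ tests, so an iteration makes $O(d\log D)$ queries in expectation. Summing over the $J$ iterations proves the theorem. ∎

## 5 Conclusion

We determined how many infeasible trials are needed to optimize over an unknown convex body. The answer is $\Theta(d\log(1/\varepsilon))$ when feasible trials are free, and it is quadratic in $d$, up to logarithmic factors, when only polynomially many are allowed. The same analysis gives the leading term $\Theta(d\log T)$ of the minimax regret. A factor $\log d$ remains in Corollary 1, and a factor $\log^2d$ remains in the additive regret term. Our guarantees assume exact answers and do not address running time.

# Appendix

**Notation.** Logarithms are natural. In the lower bounds, $m=d-1$, and a point of $\mathbb R^d$ is written $(x,h)\in\mathbb R^m\times\mathbb R$.

## A Auxiliary Lemmas

**Lemma 3.** Let $P\subset\mathbb R^d$ be a convex body with centroid $z$ and covariance $M^2$, where $M$ is positive definite.

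(a) (Kannan, Lovász, and Simonovits 1995.) $z+M\mathbb B\subseteq P\subseteq z+(d+1)M\mathbb B$.

(b) (Bertsimas and Vempala 2004.) For $g\ne0$ and $s\ge0$,

$$\mathrm{vol}\{x\in P:g\cdot(x-z)\le s\|Mg\|\}\le(1-1/e+s)\,\mathrm{vol}(P).$$

**Lemma 4** (Davidson and Szarek 2001). Let an $n\times m$ matrix, $n\le m$, have independent standard Gaussian entries. For $s>0$, with probability at least $1-2e^{-s^2/2}$, all $n$ singular values lie within $\sqrt n+s$ of $\sqrt m$.

**Lemma 5.** Let $\gamma$ be convex and 1-Lipschitz, and let $y$ be uniform on $w+[-\tau,\tau]^d$. With probability at least $1/2$, every $g\in\partial\gamma(y)$ satisfies

$$0\le R(u):=\gamma(y+u)-\gamma(y)-g\cdot u\le\Delta\qquad\text{for all }\|u\|_\infty\le\lambda.$$

*Proof.* Put $\rho=d\lambda$. The function $R$ is convex and nonnegative, and $[-\lambda,\lambda]^d\subseteq\mathrm{conv}\{\pm\rho e_i\}$. On this cube, therefore,

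$$R(u)\le\sum_{i=1}^d\big[R(\rho e_i)+R(-\rho e_i)\big]=\sum_{i=1}^d\big[\gamma(y+\rho e_i)+\gamma(y-\rho e_i)-2\gamma(y)\big].$$

For a 1-Lipschitz function $\varphi$ on $\mathbb R$, let $q(s)=\varphi(s)-\varphi(s-\rho)$, so that $|q|\le\rho$. Then

$$\int_{-\tau}^{\tau}\big[\varphi(s+\rho)+\varphi(s-\rho)-2\varphi(s)\big]ds=\int_\tau^{\tau+\rho}q-\int_{-\tau}^{-\tau+\rho}q\le2\rho^2.$$

Applying this along each coordinate shows that the sum above has expectation at most $d\rho^2/\tau=\Delta/2$. Markov's inequality completes the proof. ∎

**Lemma 6.** Let $f:\mathbb R^m\to\mathbb R$ be convex, with $|f|\le1/4$ on the unit ball and a global minimizer $x^*$ of norm at most $1/2$. Then

$$K_f=\{(x,h)\in\mathbb B:f(x)\le h+1/2\}$$

satisfies Assumption 1 with $r=1/4$. For $c=-e_d$, every $\varepsilon$-optimal point $(x,h)$ has $f(x)\le f(x^*)+\varepsilon$.

*Proof.* On $\mathbb B/4$ we have $h+1/2\ge1/4\ge f(x)$. The point $(x^*,f(x^*)-1/2)$ has squared norm at most $1/4+9/16<1$, so it belongs to $K_f$ and is optimal. An $\varepsilon$-optimal point therefore satisfies $f(x)\le h+1/2\le f(x^*)+\varepsilon$. ∎

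## B Proofs of the Technical Results

### B.1 Proof of Lemma 1

Fix $g\in\partial\gamma(y)$. Since $\gamma$ is 1-Lipschitz and positively homogeneous, we have $\|g\|\le1$, $g\cdot y=\gamma(y)$, and $g\cdot u\le\gamma(u)$ for all $u$.

**A returned vector is valid.** If the verification passes, then for each $i$ and each sign,

$$\gamma(y)\pm\lambda g_i\le\gamma(y\pm\lambda e_i)\le\gamma(y)+\Delta\pm\lambda\hat g_i+2\lambda\tau.$$

Thus $|\hat g_i-g_i|\le3\tau$, and $\|\hat g-g\|\le3\tau\sqrt d\le\eta/(2\kappa)$. For $u\in G\subseteq\kappa\mathbb B$, this gives $\hat g\cdot u\le\gamma(u)+\eta/2\le1+\eta$. Since $\|y-w\|\le\eta/4$ and $\|w\|\le\kappa$,

$$\hat g\cdot w\ge g\cdot y-\frac{3\eta}4=\gamma(y)-\frac{3\eta}4\ge\gamma(w)-\eta\ge1-\eta.$$

**An attempt returns with probability at least $1/2$.** Assume the event of Lemma 5. We first show that $|\hat g_i-g_i|\le\tau$ for every $i$.

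For $k=0$, the number $\lambda(\hat g_i-g_i)$ equals $R(\lambda e_i)$ plus the difference of two errors in $[0,\Delta]$. Hence $|\hat g_i-g_i|\le2\Delta/\lambda\le\tau$.

For $k\ge1$, write

$$\psi(v)=\gamma(y)+\tfrac\lambda2\|g\|^2-\tfrac\lambda2\|v-g\|^2+R(\lambda v).$$

Let $\hat v$ be the vector returned for the block containing $i$, so that $\hat v_i=\hat g_i$. Obtain $v'$ from $\hat v$ by replacing coordinate $i$ with a grid value within $\tau/2$ of $g_i$. By (2),

$$\Delta\ge\psi(v')-\psi(\hat v)\ge\frac\lambda2\Big[(\hat g_i-g_i)^2-\frac{\tau^2}4\Big]-\Delta.$$

Thus $(\hat g_i-g_i)^2\le\tau^2/4+4\Delta/\lambda\le\tau^2$.

In both cases,

$$\gamma(y\pm\lambda e_i)\le\gamma(y)\pm\lambda g_i+\Delta\le b\pm\lambda\hat g_i+2\lambda\tau,$$

so the verification passes. ∎

### B.2 Proof of Theorem 2(a)

**Hard instance.** Let $L$ be the largest integer with $4\sqrt m\,9^L\varepsilon<1$. Since $\varepsilon\le d^{-6}$, we have $L\ge1$ and $4\sqrt m\le\varepsilon^{-1/2}$. Therefore $2L\ge L+1\ge\Lambda/(2\log9)$, which gives $L\ge\Lambda/9$.

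For each $i\in[m]$, let $I_{i,0}=[-1,1]$. For $j\in[L]$, let $I_{i,j}$ be the left or right closed third of $I_{i,j-1}$, according to an independent fair bit. Define

$$f_{i,j}(x)=\frac{3^{-j}}{4\sqrt m}\,\mathrm{dist}(2\sqrt m\,x_i,\ I_{i,j}),\qquad f=\max_{i\in[m],\,j\in[L]}f_{i,j}.$$

On the unit ball, $0\le f\le1/4$. The minimum is $0$ and is attained at a point of norm at most $1/2$. Thus Lemma 6 applies.

If $f(x)\le\varepsilon$, then $2\sqrt m\,x_i$ is at distance less than $3^{-L}$ from $I_{i,L}$. Distinct possible intervals at level $L$ are at least $2\cdot3^{-L}$ apart. Hence an $\varepsilon$-optimal output determines all $mL$ bits.

**Deeper levels are dominated.** Suppose $I_{i,j-1}$ has center $\nu$ and half-length $\ell$. For any $s\in\mathbb R$, one of the two candidates for $I_{i,j}$ is at distance $|s-\nu|+\ell/3$ from $s$. Every subinterval of $I_{i,j-1}$ is at distance at most $|s-\nu|+\ell$, which is at most three times as large. Consequently, if $f_{i,j}(x)\le h+1/2$ for both values of bit $(i,j)$, then $f_{i,j'}(x)\le h+1/2$ for all $j'>j$, whatever the remaining bits are.

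**Revealing bits on demand.** A query outside $\mathbb B$ is answered without looking at any bit. A query $(x,h)\in\mathbb B$ is answered by the following loop, which keeps a revealed prefix of bits for each coordinate.

1. If a revealed constraint $f_{i,j}(x)\le h+1/2$ fails, answer "infeasible".
2. Otherwise, if the next unrevealed constraint of some coordinate fails for at least one value of its bit, reveal that bit and return to step 1.
3. Otherwise, answer "feasible".

The domination property shows that these answers are correct. Given the past, each revealed bit is fair, so it makes the current query a violation with probability at least $1/2$. This happens at most once per query. If $Z$ is the total number of revealed bits, then

$$\mathbb E[\mathrm{Violation}]\ge\mathbb E[Z]/2.$$

Given the revealed bits and the algorithm's randomness, the other bits are uniform. The success probability is therefore at most $\Pr(Z=mL)+\frac12\Pr(Z<mL)$. Success with probability $2/3$ forces $\Pr(Z=mL)\ge1/3$. Hence $\mathbb E[\mathrm{Violation}]\ge mL/6\ge m\Lambda/54$ on average over the instances, and so on at least one of them. ∎

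### B.3 Proof of Theorem 2(b)

For $m<144$, the claim follows from part (a), because $\log(edN/F)\ge1$. Assume $m\ge144$ and set $n=\lfloor m/16\rfloor\ge9$.

**Hard instance.** Let $A$ have independent rows $a_1,\dots,a_n$ with law $\mu=\mathcal N(0,I_m/m)$. Define

$$f_i(x)=\frac18\Big(\frac{\|x\|^2}2+a_i\cdot x\Big),\qquad f=\max_{i\in[n]}f_i.$$

Let $\mathcal E$ be the event that all singular values of $A$ lie in $[1/2,3/2]$. Lemma 4 with $s=\sqrt m/4$ gives $\Pr(\mathcal E)\ge1-2e^{-m/32}\ge0.97$.

By minimax duality, the minimizer of $f$ is $x^*=-A^\top p$, where $p$ minimizes $\|A^\top p\|$ over the probability simplex. On $\mathcal E$, comparison with the uniform weights gives

$$\|x^*\|\le\frac3{2\sqrt n}\le\frac12,\qquad \|p\|\le2\|A^\top p\|\le\frac3{\sqrt n}.$$

On $\mathcal E$ we also have $\|a_i\|\le3/2$, so $|f|\le1/4$ on the unit ball and Lemma 6 applies.

**Success constrains many rows.** Let $H=\{i:p_i\ge1/(2n)\}$. On $\mathcal E$,

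$$\frac12\le\sum_{i\in H}p_i\le3\sqrt{|H|/n},$$

so $|H|\ge n/36$. Let $\tilde x$ consist of the first $m$ coordinates of the output. Since $f$ is $\frac18$-strongly convex, success on $\mathcal E$ implies $\|\tilde x+\sum_ip_ia_i\|\le4\sqrt\varepsilon$. Dividing by $p_i$ shows that, for every $i\in H$, the following event occurs:

$$\mathcal D_i=\Big\{\mathrm{dist}\big(a_i,\ \mathrm{span}(\{\tilde x\}\cup\{a_j:j\ne i\})\big)\le8n\sqrt\varepsilon\Big\}.$$

Put $\beta=\varepsilon^{m/16}$. For a fixed subspace $W$ of dimension at most $n$, choose $m-n$ orthonormal directions in $W^\perp$. The coordinates of $a\sim\mu$ along them are independent, with densities at most $\sqrt m/2$. Since $8n\sqrt{m\varepsilon}\le d^{3/2}\sqrt\varepsilon\le\varepsilon^{1/4}$,

$$\mu\{a:\mathrm{dist}(a,W)\le8n\sqrt\varepsilon\}\le(8n\sqrt{m\varepsilon})^{m-n}\le\beta^2.\tag{6}$$

**Transcripts are product sets.** Fix the algorithm's randomness and run it on $K_f=\bigcap_iK_{f_i}$ for every $A$, whether or not $\mathcal E$ holds. Record which queries are violations. For each violation, also record the least $i$ such that the query lies outside $K_{f_i}$. This transcript determines all queries and the output. The number of transcripts is at most

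$$Q=\sum_{j=0}^F\binom Njn^j\le\Big(\frac{eNn}F\Big)^F.$$

A feasible answer says that every row's constraint holds. A violation with index $i$ says that the constraints of rows $1,\dots,i-1$ hold and that of row $i$ fails. Each is a conjunction of conditions on single rows. Therefore the matrices with a given transcript form a product $S_1\times\dots\times S_n$.

Call row $i$ *narrow* in this transcript if $\mu(S_i)<\beta$. Transcripts with at least $n/36$ narrow rows have total probability at most $Q\beta^{n/36}$.

Now condition on any other transcript of positive probability. The vector $\tilde x$ is fixed, and the rows are independent with laws $\mu(\cdot\mid S_i)$. If row $i$ is not narrow, then conditioning on the other rows and using (6) shows that $\mathcal D_i$ has probability at most $\beta^2/\beta=\beta$. Success on $\mathcal E$ requires $\mathcal D_i$ for at least $n/36$ indices, one of which is not narrow. Its conditional probability is thus at most $n\beta$.

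Averaging over the algorithm's randomness gives

$$\tfrac23\cdot0.97\le\Pr(\text{success and }\mathcal E)\le Q\beta^{n/36}+n\beta.$$

Since $n\beta<0.1$, we obtain $Q\ge\beta^{-n/36}/2$. Hence

$$F\log\frac{edN}F\ge\frac{mn\Lambda}{576}-\log2=\Omega(d^2\Lambda).\qquad∎$$

### B.4 Proof of Corollary 1

For $r=1/4$ and $k\ge1$, Theorem 1 bounds the expected number of queries by $d^{C_1k}\Lambda$, where $C_1$ is an absolute constant. Take

$$k=\min\Big\{d,\ \Big\lfloor\frac{\log(N/(6\Lambda))}{C_1\log d}\Big\rfloor\Big\},$$

which is at least one when $C$ is large enough. Stop CP-FV at $N$ queries or at $F=6(2\lceil d/k\rceil+5)J$ violations. By Markov's inequality, each limit interrupts it with probability at most $1/6$. This proves the upper bound.

For the lower bound, Theorem 2(a) gives $F^*=\Omega(d\Lambda)$. Therefore $\log(edN/F^*)=O(\log(N/\Lambda))$, and Theorem 2(b) gives the second term. ∎

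### B.5 Proof of Theorem 3

**Upper bound.** Run CP-FV for $J=\lceil4d\log(2T/r)\rceil$ iterations and play $\hat x$ in all remaining rounds. By (4), those rounds contribute at most $1$. If the horizon ends earlier, the regret is only smaller.

Let $k_j$ be the largest $k\in[d]$ with $D^{C_0k}\Gamma_j\le1$, and let $k_j=0$ if there is none. We have $\Gamma_0\le D$, and $\Gamma_j$ falls by a factor $D^{C_0}$ every $O(d\log D)$ iterations. Hence each block size smaller than $d$ is used $O(d\log D)$ times.

An iteration with $k_j=0$ makes $O(d\log D)$ queries in expectation, so its expected regret is $O(d\log D)$.

Now let $k_j\ge1$. Every query lies in $P$, so by Lemma 2 a feasible query costs at most $\Gamma_j$. A violation costs $\mathrm{OPT}\le1$. By (5), the iteration has expected regret at most $2\lceil d/k_j\rceil+6$. The total is

$$O(d^2\log^2D)+\sum_{k=1}^{d-1}O(d\log D)\,\frac dk+O(J)=O(d\log T+d^2\log^2D).$$

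**Lower bound.** Let $\mathcal R$ be the worst-case expected regret of an algorithm for $r=1/4$, and take $C\ge12$. If $\mathcal R>\sqrt T/3$, the claim holds because $\sqrt T=\Omega(d\log T+d^2)$.

Otherwise, set $\varepsilon=T^{-1/2}\le d^{-6}$ and $F=\lfloor12\mathcal R\rfloor+1\le T$. On every instance, the regret is at most $3\mathcal R$ with probability at least $2/3$. Each violation costs at least $1/4$, so on this event there are fewer than $F$ violations. On the same event, some round has regret at most $3\mathcal R/T\le\varepsilon<1/4$, so its point is feasible and $\varepsilon$-optimal.

Stopping at the $F$th violation or after round $T$, and returning the best feasible query, thus gives an $\varepsilon$-correct $(T,F)$-algorithm. Theorem 2(a) yields $F=\Omega(d\log T)$. Since $\log(edT/F)=O(\log T)$, Theorem 2(b) yields $F=\Omega(d^2)$. For $C$ large enough, the first bound forces $F\ge2$, and then $\mathcal R\ge(F-1)/12\ge F/24$. ∎
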